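# Exponential lower bounds for monotone descent from the analytic center in nonconvex quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a step between two feasible points a descent step if the objective on the connecting segment never exceeds its value at the first point. We construct concave quadratic programs with $O(k)$ variables, $O(k^2)$ linear inequalities and a unique KKT point, on which every sequence of descent steps from the analytic center needs $4^k$ steps to divide the optimality gap by four. The bound holds for all choices of direction, scaling and stepsize. An exponential bound also holds for barrier and potential reduction methods that start at the center and move along low degree arcs on which their merit function stays below its current value.

For $m$ inequalities and a fixed number $k$ of negative eigenvalues, the shortest sequence of descent steps from the analytic center to a KKT point has worst-case length $\Theta(m^k)$ for concave objectives and $m^{2k+O(1)}$ for indefinite ones. Finally, for box constraints, finding a KKT point that is no worse than a given initial point is shown to be PLS-complete.

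**Key words.** interior point method – affine scaling – monotone descent – nonconvex quadratic programming – lower bound

## 1. Introduction

Interior point methods solve convex quadratic programs in polynomially many iterations. For nonconvex programs, Coleman and Li [3] argued that an interior method should also be monotone, because it then returns a point at least as good as the one supplied by the user. Their trust region and affine scaling method TRAM has this property, as does Ye's method [19]. They noted that affine scaling comes without a polynomial bound, and they saw no evident way for a nonmonotone method to give the same guarantee.

Two questions arise. Can some choice of scaling, direction and stepsize make monotone descent from a well centered point efficient? Is improving on the initial point a real additional requirement? We study both for the problem

$$\min\ f(x)=c^Tx+\tfrac12x^THx\quad\text{subject to}\quad Ax\ge b, \tag{1}$$

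where $A$ has $m$ rows $a_i^T$ and the feasible region $\mathcal F$ is bounded with nonempty interior.

The closest earlier results are the following. Jarre [10] proved that piecewise linear descent paths for Nesterov's Chebyshev–Rosenbrock function need exponentially many segments. That function is an unconstrained quartic, and the initial point lies on the floor of its valley. Disser and Mosis [5] obtained a lower bound for the active set method that holds for all pivot rules. Bach, Disser, Huiberts and Mosis [2] obtained such a bound, exponential in size, for convex quadratic maximization. These two results concern a method that follows the boundary. In linear programming, Allamigeon et al. [1] count the segments needed to stay near the central path.

Our bounds concern quadratic objectives, allow every descent direction, and start from the center. Fearnley et al. [6] showed that finding some KKT point of a box constrained quadratic program is complete for PPAD $\cap$ PLS, which excludes a polynomial algorithm only under a complexity assumption. Our step counts need no such assumption, and they remain valid if unlimited computation is spent on each step. They do not apply to methods that jump across regions of high objective value. They are consistent with Ye's approximation scheme [20], whose cost is polynomial in $1/\epsilon$ rather than in $\log(1/\epsilon)$.

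Several ingredients are borrowed. The folded valley goes back to Nesterov's function [10]. Oscillations of the iterated tent map were counted by Telgarsky [16], and the expansion of a square in tent maps was used by Yarotsky [18]. Moving the center with redundant inequalities follows Deza, Nematollahi and Terlaky [4]. Covering the space of concave variables is an idea of Vavasis [17].

The class of methods is described in §2. Lower bounds are proved in §3 and upper bounds in §4. In §5 we determine the complexity of improving on the initial point, and §6 concludes.

## 2. Descent steps and central initial points

Let $f_*$ be the optimal value of (1). First order optimality is measured by

$$G(x)=\max_{y\in\mathcal F}\nabla f(x)^T(x-y)=\min\{\lambda^T(Ax-b): A^T\lambda=\nabla f(x),\ \lambda\ge0\}, \tag{2}$$

which vanishes exactly at KKT points. The analytic center is the maximizer of $\sum_i\log(a_i^Tx-b_i)$.

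A move from $x\in\mathcal F$ to $y\in\mathcal F$ is a *descent step* if

**(C.1)** $\quad\nabla f(x)^T(y-x)\le0$ and $f(y)\le f(x)$.

With $d=y-x$ we have

$$f(x+\theta d)-f(x)=\theta(1-\theta)\nabla f(x)^Td+\theta^2\big(f(y)-f(x)\big). \tag{3}$$

Hence (C.1) holds if and only if $f\le f(x)$ on the segment $[x,y]$.

Every step that decreases $f$ along a descent direction satisfies (C.1). This includes the accepted steps of projected gradient, conditional gradient and active set methods. Trust region steps are included as well. If $d$ minimizes $\nabla f(x)^Td$ plus an even function of $d$ over a region symmetric about zero, comparison with $-d$ gives $\nabla f(x)^Td\le0$. In particular, the accepted damped trust region and projected gradient steps of [3] are descent steps, with either scaling used there.

To allow curved searches and nonmonotone methods, we also use a weaker condition, in which $x_0$ is the initial point.

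**(C.2)** Successive iterates are joined by continuous feasible arcs on which $f\le f(x_0)$. On each arc, every coordinate has at most $\kappa$ monotone pieces.

The second requirement holds for polynomial arcs of degree $\kappa$, and for reflected or projected paths with $\kappa$ segments. By (3), nonmonotone line searches of the type in [7] satisfy (C.2) with $\kappa=1$.

Barrier methods fit this condition when $x_0$ is the analytic center. Let $\varphi\ge0$ be the logarithmic barrier, normalized by $\varphi(x_0)=0$, and let $\mu_0\ge\mu_1\ge\dots\ge0$. Suppose that on the $j$th arc $f+\mu_j\varphi$ does not exceed its value at the start of that arc. Induction then gives $f\le f+\mu_j\varphi\le f(x_0)$. The same conclusion holds for a potential function $\rho\log(f-z)+\varphi$ with fixed $\rho>0$ and $z<f_*$.

For an instance of (1), consider the least number of descent steps from the analytic center to a KKT point. Let $\Gamma(m,k)$ be its supremum over all instances with $m$ inequalities and at most $k$ negative eigenvalues of $H$. Let $\Gamma_c(m,k)$ be the supremum over the concave ones.

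The first lemma makes a prescribed point central.

**Lemma 1.** *Let $\mathcal F\subset\mathbb R^d$ be given by $m_0$ inequalities, let $\bar x$ satisfy them strictly, and put*
$$U(x)=\sum_{i=1}^{m_0}\frac{a_i^Tx-b_i}{a_i^T\bar x-b_i}.$$
*Let $m>\max_{\mathcal F}U$ be an integer and $M=m-m_0$.*

*(a) After $M$ copies of the inequality $U(x)\le m$ are added, $\bar x$ is the analytic center.*

*(b) If $M\ge3$, the polytope*
$$\Big\{(x,v)\in\mathcal F\times\mathbb R^{M-1}: v\ge0,\ U(x)+\sum_jv_j\le m\Big\}$$
*has analytic center $(\bar x,\mathbf 1)$. For $\rho>0$, the fraction of its volume on which $U(x)\ge m_0+\rho$ is at most $2^de^{-\rho/3}$.*

*Proof.* At $\bar x$ the gradient of $\sum_i\log(a_i^Tx-b_i)$ is $\nabla U$, and $U(\bar x)=m_0$. In (a), each added inequality has slack $M$ and contributes $-\nabla U/M$. In (b), all added slacks equal one at $(\bar x,\mathbf 1)$. The total gradient vanishes in both cases.

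In (b), the marginal density of $x$ is proportional to $(m-U(x))^{M-1}$. If $U(x)\ge m_0+\rho$, the ratio of the densities at $x$ and at $(x+\bar x)/2$ is at most $(1-\rho/2M)^{M-1}\le e^{-\rho/3}$. The map $x\mapsto(x+\bar x)/2$ sends $\mathcal F$ into itself and has Jacobian $2^{-d}$. The volume bound follows. ∎

## 3. Lower bounds

Fix integers $k\ge1$ and $p\ge2$, and put
$$h=p(k-1),\qquad n=2pk+9,\qquad \sigma=4^{-p-2}.$$
Divide $1,\dots,n$ into $k$ consecutive blocks, the first $k-1$ of length $p$. If $i$ is the $l$th index of its block, set $w_i=4^{1-l}$. Then

$$4\le4^iw_i\le4^nw_n,\qquad \sum_i\sqrt{w_i}\le2k,\qquad \sigma=2^{n+3}w_n. \tag{4}$$

The variables are $t=(t_0,\dots,t_n)$. Let $P$ be defined by the $2n+1$ inequalities
$$s_i=2t_{i-1}-t_i\ge0,\qquad s_i'=2-2t_{i-1}-t_i\ge0\quad(1\le i\le n),\qquad t_n\ge-1.$$
With the tent map $T(z)=1-|1-2z|$, we have
$$\min(s_i,s_i')=T(t_{i-1})-t_i,\qquad s_is_i'=(1-t_i)^2-(1-2t_{i-1})^2.$$
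On $P$ we have $-2^{i-n}\le t_i\le1$ for $i\ge1$, and $-2^{-n}\le t_0\le1+2^{-n}$. In particular $s_i+s_i'=2-2t_i\le4$.

Define
$$\pi(t)=\sum_{i=1}^nw_is_is_i',\qquad g(t)=\pi(t)+w_nt_n(1-t_n),\qquad f(t)=g(t)-\sigma t_0.$$
Since $s_is_i'=4t_{i-1}(1-t_{i-1})-t_i(1-t_i)-t_i$, the sum telescopes within each block:

$$g(t)=\sum_{j=0}^{k-1}c_j\,t_{jp}(1-t_{jp})-\sum_{i=1}^nw_it_i,\qquad c_0=4,\quad c_j=4-4^{1-p}\ge3\ \ (j\ge1). \tag{5}$$

Thus $f$ is concave with exactly $k$ negative eigenvalues. Let $t^*\in P$ be given by $t_0^*=1+2^{-n}$ and $t_i^*=-2^{i-n}$ for $i\ge1$. Because $\pi(t^*)=0$ and $-2\le t_n(1-t_n)\le\frac14$,

$$0\le f(t)-f(t^*)-\sigma(t_0^*-t_0)-\pi(t)\le3w_n\qquad(t\in P). \tag{6}$$

Hence $f_*=f(t^*)$.

The next two lemmas show that the problem has the regularity assumed in [3] and has no other KKT point.

**Lemma 2.** *At every point of $P$ the active constraint gradients are linearly independent.*

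*Proof.* Each active set is contained in that of a vertex. So it suffices to show that at most $n+1$ constraints are ever active.

If $s_i=s_i'=0$, then $t_i=1$ and $t_l\le0$ for all $l>i$. Hence at most one index has both of its constraints active. Suppose there is such an index and every other index has one active constraint. Then $t_n\in\{0,1\}$, so $t_n\ge-1$ is inactive. ∎

**Lemma 3.** *Consider the minimization of $g(t)-\tilde\sigma t_0$ over $P$, where $\tilde\sigma\in\mathbb R$.*

*(a) If $\tilde\sigma\ge\sigma$, every $t\in P$ with $G(t)\le w_n$ has $t_0>1$. Moreover $t^*$ is the only KKT point, and strict complementarity holds there.*

*(b) For every $\tilde\sigma$, each KKT point satisfies $g(t)\le n\sigma^2$.*

*Proof.* Take optimal multipliers in (2): $\alpha_i$ for $s_i$, $\alpha_i'$ for $s_i'$, and $\nu$ for $t_n\ge-1$. With $G_i=\alpha_is_i+\alpha_i's_i'$ we have $G=\sum_iG_i+\nu(t_n+1)$. Put
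$$\beta_i=w_is_i'-\alpha_i,\qquad \beta_i'=w_is_i-\alpha_i',\qquad \gamma_i=\beta_i+\beta_i',\qquad \gamma_0=\tilde\sigma.$$
The equality constraints in (2) read

$$\gamma_{i-1}=2(\beta_i-\beta_i')\quad(1\le i\le n),\qquad \gamma_n=w_n(1-2t_n)-\nu. \tag{7}$$

Expanding the product gives $\beta_i\beta_i'\ge-w_iG_i$, and so $\gamma_{i-1}^2\le4\gamma_i^2+16w_iG_i$. By (4),

$$4^i\gamma_i^2\le4^n(\gamma_n^2+4w_nG)\qquad(0\le i\le n). \tag{8}$$

*Claim.* Suppose $G\le w_n$ and $|\gamma_n|\ge7w_n$. Then $\nu>0$, and $t_i<0$ and $\alpha_i+\alpha_i'>0$ for all $i\ge1$. In addition, either $\gamma_0<0$ or $t_0>1$.

By (7), $\gamma_n\le3w_n$. Hence $\gamma_n\le-7w_n$ and $\nu\ge6w_n$, and therefore $t_n\le-\frac56$. Let $j$ be the least index with $t_j<0$. All later coordinates are negative as well.

For $i>j$ we have $s_i'\ge2$, so $\beta_i'\ge-\alpha_i'\ge-w_n/2$. Thus $\gamma_{i-1}=2\gamma_i-4\beta_i'\le2\gamma_i+2w_n$. Backward induction on $\gamma_i+2w_n$ gives
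$$\gamma_i\le-5\cdot2^{n-i}w_n\qquad(j\le i\le n).$$
Since $\alpha_i+\alpha_i'\ge-\gamma_i$, the claim holds if $j=0$. If $j\ge1$, then
$$w_n\ge G\ge5w_n\sum_{i=j}^n2^{n-i}\big(T(t_{i-1})-t_i\big)=5w_n\big(2^{n-j}T(t_{j-1})-t_n\big).$$
This forces $T(t_{j-1})<0$. As $t_{j-1}\ge0$, we get $t_{j-1}>1$, which is possible only for $j=1$. The claim is proved.

(a) If $G\le w_n$, then (4) and (8) with $i=0$ give $\gamma_n^2\ge60w_n^2$. The claim yields $t_0>1$. If $G=0$, it also yields $t_n=-1$ and $t_i=T(t_{i-1})<0$ for all $i\ge1$, so $t=t^*$. At $t^*$ exactly one of $s_i,s_i'$ vanishes, and its multiplier is positive, as is $\nu$.

(b) Now $G=0$. If $|\gamma_n|\ge7w_n$, the claim gives $\pi(t)=0$. Otherwise (8) gives $|\gamma_i|\le2^{-i}\sigma$. At an index with $s_is_i'>0$ we have $\gamma_i=w_i(s_i+s_i')$, and hence
$$w_is_is_i'\le\frac{\gamma_i^2}{4w_i}\le\frac{\sigma^2}{16}.$$
Since $w_n\le\sigma^2$, in both cases $g(t)\le n\sigma^2$. ∎

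We next show that paths with small objective values must oscillate. A *crossing* of a coordinate is a time interval during which it passes from at most $\frac14$ to at least $\frac34$, or conversely. Different crossings are required to have disjoint interiors.

**Lemma 4.** *Consider a continuous path in $P$ on which $\pi\le4\sigma$, and let $1\le j\le k-1$. Suppose $t_{(j-1)p}$ moves from $l2^{-p}$ to $l'2^{-p}$, with integers $l,l'\in[0,2^p]$. During this time $t_{jp}$ makes at least $|l-l'|$ crossings. In particular, each crossing of $t_{(j-1)p}$ contains $2^{p-1}$ crossings of $t_{jp}$.*

*Proof.* For $t\in P$ and $z\in\mathbb R$, put $a=|1-2t_{i-1}|$, $\bar a=|1-2z|$ and $v=1-t_i\ge a$. Then
$$(t_i-T(z))^2=(v-\bar a)^2=(a-\bar a)^2+(v-a)(v+a-2\bar a)\le4(t_{i-1}-z)^2+s_is_i'.$$
Apply this through the $j$th block, starting with $z=t_{(j-1)p}$. We obtain
$$\big(t_{jp}-T^p(t_{(j-1)p})\big)^2\le4^{p-1}\pi(t)\le\tfrac1{16}.$$
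At consecutive multiples of $2^{-p}$ in $[0,1]$, the iterate $T^p$ alternates between $0$ and $1$. At these values $t_{jp}$ is therefore alternately at most $\frac14$ and at least $\frac34$. ∎

**Lemma 5.** *Let an initial point in $P$ satisfy $t_0\le\frac14$ and $f-f_*\le4\sigma$. Reaching $t_0\ge\frac34$ takes at least $2^{(p-1)(k-1)}/\kappa$ arcs satisfying (C.2), and at least $4^{(p-1)k}$ descent steps.*

*Proof.* By (6), $\pi\le4\sigma$ along the path. By Lemma 4, $t_h$ makes at least $K=2^{(p-1)(k-1)}$ crossings. Its variation inside $[\frac14,\frac34]$ is thus at least $K/2$, and one monotone piece contributes at most $\frac12$. This proves the first bound.

By (5), a descent step $d$ decreases $f$ by at least $3d_h^2$. So $3\sum d_h^2\le4\sigma$, while $\sum|d_h|\ge K/2$. By the Cauchy–Schwarz inequality, the number of steps is at least $3K^2/(16\sigma)=12\cdot4^{(p-1)k}$. ∎

It remains to choose the initial point. For a parameter $\delta>0$, put $\delta_i=\min\{\frac1{16},\delta/\sqrt{w_i}\}$. Write $e_i=s_i$ for $i=1,2$, and $e_i=s_i'$ for $i\ge3$. Define $\bar t$ by $\bar t_n=\frac23$ and $e_i(\bar t)=\delta_i$ for all $i$.

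**Lemma 6.** *The point $\bar t$ is interior to $P$, and it satisfies $0.15\le\bar t_0\le\frac14$ and $\pi(\bar t)\le4k\delta$. The function $U$ of Lemma 1 satisfies*
$$\max_PU\le64n+2+8k/\delta.$$

*Proof.* For $i\ge3$ we have $\bar t_{i-1}-\frac23=-\frac12(\bar t_i-\frac23+\delta_i)$. Hence $|\bar t_i-\frac23|\le\frac1{16}$ for $i\ge2$. Then $\bar t_1=(\bar t_2+\delta_2)/2$ lies in $[0.3,0.4]$, and $\bar t_0=(\bar t_1+\delta_1)/2$ lies in $[0.15,0.25]$.

Consequently $\frac12<s_i+s_i'<2$ at $\bar t$, and both slacks are at least $\delta_i$. By (4),
$$\pi(\bar t)\le2\sum_iw_i\delta_i\le4k\delta,\qquad U\le2+\sum_i\frac4{\delta_i}\le2+64n+\frac{8k}\delta.\qquad∎$$

We can now prove the exponential bound.

**Theorem 1.** *For every $k\ge1$ there are concave instances of (1) as in (a) and (b) below, with rational data of size polynomial in $k$. In both, the active constraint gradients are linearly independent everywhere, and there is exactly one KKT point, which is strictly complementary.*

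*(a) There are $4k+10$ variables and $2^{17}k^2$ inequalities. From the analytic center $x_0$, reaching $f-f_*\le\frac14(f(x_0)-f_*)$ takes at least $4^k$ descent steps, and at least $2^{k-1}/\kappa$ arcs satisfying (C.2).*

*(b) There are $O(k^2)$ variables and inequalities, and no inequality is redundant. The same bounds hold with $\frac1{16}$ in place of $\frac14$. They hold when $x_0$ is the analytic center, and also for all $x_0\in\mathcal F$ outside a fraction $2^{-4k}$ of the volume.*

*Proof.* (a) For later use let $p$ be arbitrary, and take $\delta=\sigma/(32k)$. Lemma 6 and (6) give

$$f(\bar t)-f_*\le\sigma,\qquad \max_PU\le64n+2+2^{12}k^24^p<2^{13}k^24^p. \tag{9}$$

For any $m\ge2^{13}k^24^p$, Lemma 1(a) makes $\bar t$ the analytic center of a description of $P$ by $m$ inequalities. The added ones are never active, so Lemmas 2 and 3 give the regularity statements. By (6), $f-f_*\le\sigma/4$ implies $t_0\ge\frac34$. Apply Lemma 5 and set $p=2$.

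(b) Take $p=2$ and $\delta=\sigma/(36n)$. Use the polytope of Lemma 1(b) with $m=O(k^2)$, and the objective $f(t)+(\sigma/m)\sum_jv_j$. The added term lies in $[0,\sigma]$.

If $U(t)+\sum_jv_j\le m$ is active, then some $v_j$ is positive. So linear independence is preserved. Each inequality is active somewhere, and hence none is redundant. At a KKT point the multipliers of $v\ge0$ are positive, so $v=0$ and $t=t^*$. The proof of Lemma 5 applies unchanged.

Take $\rho=6n$ in Lemma 1(b). Then $U\le9n$ at the center and outside a fraction $2^{n+1}e^{-2n}\le2^{-n}$ of the volume. At such a point $\sum_ie_i/\delta_i\le9n$, so
$$\pi\le4\sum_iw_ie_i\le36n\delta=\sigma.$$
By (6), the optimality gap is at most $4\sigma$. Also $e_i\le9n\delta/\sqrt{w_i}\le2\sigma=\frac1{128}$ for $i\le4$. From $t_4\le1$ we get in turn $t_3\ge0.49$, $t_2\le0.76$, $t_1\le0.39$ and $t_0\le\frac14$. Lemma 5 completes the proof. ∎

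Letting $p$ grow gives the dependence on $m$ and on the accuracy.

**Theorem 2.** *(a) If $m\ge2^{17}k^2$, then $\Gamma_c(m,k)\ge\big(m/(2^{17}k^2)\big)^k$.*

*(b) As $\epsilon\to0$, there are concave instances on which $\epsilon^{-1+o(1)}$ descent steps are needed to go from the analytic center to a point with $G\le\epsilon\,(\max_{\mathcal F}f-f_*)$.*

*Proof.* (a) Take the largest $p$ with $2^{13}k^24^p\le m$, and use (9) with Lemmas 1, 3 and 5.

(b) By (6), $\max_Pf-f_*\le7k$. Take $p=k$ as large as possible subject to $7k\epsilon\le w_n=4^{-k^2-k-8}$, and center the instance as in (9). By Lemma 3(a), the target point has $t_0>1$. Lemma 5 gives at least $4^{k^2-k}$ steps, while $\log_4(1/\epsilon)=k^2+O(k)$. ∎

The exponent in (b) is best possible. On a concave objective, a full conditional gradient step decreases $f$ by at least $G$. So $1/\epsilon$ such steps suffice.

One positive eigenvalue allows a much larger bound in terms of $m$.

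**Theorem 3.** *For fixed $k\ge2$, $\Gamma(m,k)=\Omega\big((m/\log m)^{2k-2}\big)$. The instances have a unique KKT point and at most one positive eigenvalue.*

*Proof.* Let $p$ be so large that $n\sigma\le1$. On $P$ define
$$\omega(t)=1+2^p(t_0^*-t_0)\in[1,2^{p+1}],\qquad F(t)=\frac{g(t)-2\sigma}{\omega(t)^2}.$$

*The quadratic program.* The projective map $y=t/\omega(t)$ sends $P$ bijectively onto a polytope whose slacks are the old slacks divided by $\omega$. It preserves segments and KKT points. The function $1/\omega$ is affine in the single coordinate $y_0$. By (5), $F$ is therefore quadratic in $y$. Its quadratic part is $y_0$ times a linear form, minus $\sum_{j=1}^{k-1}c_jy_{jp}^2$. So it has at most $k$ negative eigenvalues and at most one positive eigenvalue. We continue in the coordinates $t$.

*Its KKT points.* A KKT point of $F$ is a KKT point of $g-\tilde\sigma t_0$, where $\tilde\sigma$ is the value of $2^{p+1}(2\sigma-g)/\omega$ at that point. Lemma 3(b) gives $g\le\sigma$, and hence $\tilde\sigma\ge\sigma$. By Lemma 3(a), the point is $t^*$.

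*Its center.* Take $\delta=2^{-11}/k$. Since $\omega(\bar t)\ge\frac34\,2^p$ and $g(\bar t)-2\sigma\le4k\delta$, we have $F(\bar t)\le\sigma/16$. The projective map multiplies $U$ by at most $2^{p+1}$. By Lemmas 1 and 6, $O(p2^p)$ inequalities suffice to make the image of $\bar t$ the analytic center.

*The number of steps.* Consider descent steps from $\bar t$ to $t^*$, and the part of the path after the last time that $t_0=1-2^{1-p}$. There $\omega\le4$, so $g\le3\sigma$ and $\pi\le4\sigma$. By Lemma 4, $t_h$ makes at least $2K$ crossings, where $K=2^{(p-1)(k-2)}$. After the first, possibly incomplete, step is discarded, the remaining steps satisfy $\sum|d_h|\ge K/2$.

For one of these steps, from $t$ to $t+d$, put $\lambda=F(t)$. Note that $F\ge-3\sigma$ on $P$. The quadratic $\Phi=g-2\sigma-\lambda\omega^2$ vanishes at $t$ and is nonpositive on the segment, so $\nabla\Phi(t)^Td\le0$. Since $-\lambda4^p<c_0$, (5) gives $\Phi(t+d)\le-3d_h^2$. Thus the step decreases $F$ by at least $3d_h^2/16$.

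The total decrease is at most $4\sigma$. By the Cauchy–Schwarz inequality, there are at least
$$\frac{3K^2}{256\sigma}=\tfrac34\,4^{(p-1)(k-1)}$$
steps. For large $m$ we may take $2^p$ of order $m/\log m$. ∎

## 4. Upper bounds

We now show that the exponents in Theorems 2(a) and 3 have the right leading term. The idea is to follow a low path while remaining well above it, spending a small part of the difference at each step. The result asserts that a short sequence exists. It does not give an efficient way to find one.

**Theorem 4.** *Let $H$ have at most $k\ge1$ negative eigenvalues. A local minimizer of (1) can be reached from the analytic center by at most $45(4m)^{2k+6}$ descent steps. If $f$ is concave, $2\cdot10^4(16m)^k$ steps suffice. All iterates except possibly the last are interior.*

*Proof.* *Normalization.* Assume the center is $0$ and $f(0)=0$. Write $f=\ell+Q$, with $\ell$ linear and $Q$ a quadratic form. Let $\|d\|_0^2=\sum_i(a_i^Td/b_i)^2$. For $x\in\mathcal F$, the ratios $(a_i^Tx-b_i)/(-b_i)$ are nonnegative and sum to $m$. Hence
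$$\|x\|_0\le m,\qquad -x/m\in\mathcal F.$$
Also $\mathcal F$ contains the unit ball of $\|\cdot\|_0$.

Let $\hat y$ minimize $f$ over $\{y\in\mathcal F:\ell(y)\le0\}$. If $f(\hat y)=0$, then $\ell=0$ and the center is a global minimizer. Otherwise scale $f$ so that $f(\hat y)=-5$.

Testing $\pm d$ in the unit ball shows that $Q(d)\ge-5\|d\|_0^2$. Diagonalizing $Q$ with respect to $\|\cdot\|_0$ gives a matrix $Z$ with $k$ rows such that

$$Q(d)\ge-\|Zd\|^2,\qquad \|Zd\|^2\le5\|d\|_0^2. \tag{10}$$

In the concave case the first relation is an equality.

Let $\mathcal M$ be the connected component of $\{y\in\mathcal F:f(y)\le-5\}$ that contains $\hat y$, and let $x_*$ minimize $f$ on $\mathcal M$. This compact semialgebraic set has finitely many components, so $x_*$ is a local minimizer of (1).

*A low polygon.* If $f(y)<-\tau<0$, the equation $f(\theta y)=-\tau$ has exactly one root $\theta(y,\tau)$ in $(0,1)$. Interpolation at $0,\theta,1$ gives the derivative there:

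$$\frac{\partial}{\partial\theta}f(\theta y)=-\frac{1-\theta}{\theta}\,\tau-\frac{\theta}{1-\theta}\big(-f(y)-\tau\big)<0. \tag{11}$$

So the root depends smoothly on $(y,\tau)$. The set $\mathcal K=\{\theta(y,4)y:y\in\mathcal M\}\subset\mathcal F$ is connected, and $f=-4$ on it.

On $\mathcal K$ we have $\|Zy\|\le r$ with $r=3m$. In the concave case we may take $r=3\sqrt m$. Indeed, $\|Zy\|^2=\ell(y)+4$ in that case, and if $\ell(y)>0$ then $-5\le f(-y/m)\le-\ell(y)/m$.

By connectedness, $\theta(\hat y,4)\hat y$ is joined to $\theta(x_*,4)x_*$ by a chain $y_0,\dots,y_L$ in $\mathcal K$ with $\|Z(y_{i+1}-y_i)\|\le2$. Choose $L\ge1$ minimal. The unit balls about $Zy_0,Zy_2,Zy_4,\dots$ are then disjoint, so
$$L\le2(r+1)^k.$$
Let $y(s)$, $0\le s\le L$, interpolate the chain linearly. By (10), $f(y(s))\le-3$.

*A slowly descending curve.* Put
$$\tau(s)=1+s/L,\qquad x(s)=\theta(y(s),\tau(s))\,y(s).$$
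These points are interior, and $f(x(s))=-\tau(s)$. Below, $\ell$ and $f$ are evaluated at $y(s)$, and dots denote derivatives in $s$ on one segment of the polygon.

Differentiate the identity $\theta(1-\theta)\ell+\theta^2f=-\tau$. The absolute value of (11) is at least $1/(2(1-\theta))$, so

$$|\dot\theta|\le2(1-\theta)\big((1-\theta)|\dot\ell|+|\dot f|+1\big). \tag{12}$$

With $\rho=\|Zy(s)\|$ we also have $\|Z\dot x\|\le\rho|\dot\theta|+2$. We bound this by an integer $V$.

In the concave case, $f\ge-4$ and $|\dot f|\le4$ on the polygon. From $\ell=f+\rho^2$ we get $|\dot\ell|\le4+4\rho$. Moreover $\theta f+\theta(1-\theta)\rho^2=-\tau<0$, so $(1-\theta)\rho^2\le4$ and $(1-\theta)\rho\le2$. Now (12) gives $\rho|\dot\theta|\le68$, and we take $V=70$.

In the general case, (11) gives $\ell+2Q\le0$ on $\mathcal K$, that is, $\ell\ge-8$. Together with (10), this shows that on the polygon
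$$-8\le\ell\le5m^2,\qquad -8-5m^2\le f\le0.$$
As $m\ge2$, both intervals have length at most $7m^2$. Hence $|\dot\ell|\le7m^2$, and Markov's inequality for quadratics gives $|\dot f|\le28m^2$. By (12) we may take $V=214m^3$.

*Discretization.* Divide $[0,L]$ into $N=(VL)^2$ equal parts. Let $x$ and $x+d$ be consecutive points of the curve. Then $f$ decreases by $1/N$, and $\|Zd\|^2\le(VL/N)^2=1/N$. Hence
$$\nabla f(x)^Td=-1/N-Q(d)\le0,$$
so this is a descent step.

The move from $0$ to $x(0)$ is a descent step because $\ell(\hat y)\le0$. The move from $x(L)=\theta(x_*,2)x_*$ to $x_*$ is one by (11). The total number of steps is at most $4V^2(r+1)^{2k}+2$, which gives both bounds. ∎

Theorems 2–4 show that, for each fixed $k\ge1$,
$$\Gamma_c(m,k)=\Theta(m^k),\qquad m^{2k-2-o(1)}\le\Gamma(m,k)\le O(m^{2k+6}).$$

Centrality is essential here. Take $k=1$ in Lemma 5, with the initial point in (9) and no added inequalities. This is a concave problem of rank one with $2n+1$ inequalities, and it needs $\Omega(2^n)$ descent steps.

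## 5. Improving on the initial point

We turn to the second question of §1. The class PLS [11] consists of the search problems whose solutions are the local optima of a polynomial time improvement rule. Computing a local minimizer of a quadratic program is PLS-hard by the results of Schäffer and Yannakakis [14], but a KKT point need not be a local minimizer. Hollender and Zampetakis [9] proved PLS-completeness for approximate stationary points of general smooth functions on an unbounded domain. We show that, for a quadratic on a box, the single requirement $f(x)\le f(x_0)$ already makes the KKT problem PLS-complete.

We use the PLS-complete problem ITER [13]. A Boolean circuit computes a map $S$ on $\{0,\dots,2^B-1\}$, whose elements we identify with their binary expansions. Call $u$ *live* if $S(u)>u$. Given that $0$ is live, the task is to find a live $u$ such that $S(u)$ is not live.

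The *root* of a live $u$ is the first solution in the sequence $u,S(u),S^2(u),\dots$. Computing the root of $0$ is PSPACE-hard. To see this, let $S$ perform one move of a machine with polynomial space, and keep a move counter in the leading bits.

Take a NAND circuit with $N$ wires that computes $S(u)$ and a flag for liveness. Let the inputs, outputs and flag be distinct wires, and let $\xi(u)\in\{0,1\}^N$ be the wire values on input $u$. Define $R\subset[0,1]^N$ by setting the flag to one and imposing, for each gate $z=\mathrm{NAND}(a,a')$,
$$z\ge1-a,\qquad z\ge1-a',\qquad z\le2-a-a'.$$
The binary points of $R$ are the $\xi(u)$ with $u$ live. Write $y^{\rm in}$ and $y^{\rm out}$ for the input and output parts of $y$. Put $\mathrm{val}(y)=2^{-B}\sum_{i=0}^{B-1}2^iy_i^{\rm out}$.

**Lemma 7.** *Let $y\in R$.*

*(a) A binary vector at $\ell_1$-distance less than $\frac12$ from $y$ belongs to $R$.*

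*(b) If $\xi\in R$ is binary and $y\ne\xi$, then $y\in(\xi,r]$ for some $r\in R$ with $\|r-\xi\|_1\ge\frac12$.*

*(c) For every $u$, $\|y-\xi(u)\|_1\le3^N\|y^{\rm in}-u\|_1$.*

*Proof.* The inequalities have integer data and coefficients of modulus at most two. A binary vector that violates one does so by at least one, which gives (a). For (b), let $r$ be the last point of $R$ on the ray from $\xi$ through $y$. Some inequality is tight at $r$ and has slack at least one at $\xi$. For (c), the error at a gate is at most the sum of the errors at its two inputs. ∎

We join three copies of $R$ cyclically. Let
$$\mathcal P=\Big\{x=(\lambda_j,\lambda_jy_j)_{j\in\mathbb Z_3}:\ \lambda\ge0,\ \sum_j\lambda_j=1,\ y_j\in R\Big\}.$$
This polytope is described by the homogenized inequalities of $R$. Put
$$\chi(y,y')=\sum_i\big(y_i(1-y_i')+y_i'(1-y_i)\big).$$
On the unit cube $\chi(y,y')\ge\|y-y'\|_1$, with equality if one argument is binary. Also $\chi(y,y)$ is at least the $\ell_1$-distance from $y$ to the nearest binary vector. With $\varepsilon=10^{-3}3^{-N}$, define

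$$f(x)=\sum_{j\in\mathbb Z_3}\Big[\tfrac12\lambda_j^2\chi(y_j,y_j)+\lambda_j\lambda_{j+1}\chi(y_j^{\rm out},y_{j+1}^{\rm in})+\varepsilon\lambda_j\big(1-\mathrm{val}(y_j)\big)\Big]. \tag{13}$$

This is a quadratic form plus a linear form in $x$, and every term is nonnegative on $\mathcal P$.

Let $\mathcal L=\{x\in\mathcal P:f(x)\le10^{-3}\}$. For $x\in\mathcal L$, call block $j$ *heavy* if $\lambda_j\ge\frac1{12}$. A heavy block has $\chi(y_j,y_j)\le0.288$. By Lemma 7(a), $y_j$ rounds to $\xi(u_j)$ for a live $u_j$, which we call its *label*.

**Lemma 8.** *(a) The labels of the heavy blocks have a common root, and this root is constant on each connected component of $\mathcal L$.*

*(b) If $x\in\mathcal L$ is a KKT point of $f$ on $\mathcal P$, the label of a block with largest $\lambda_j$ solves ITER.*

*Proof.* (a) Any two blocks are cyclically consecutive. If $j$ and $j+1$ are heavy, then $\|y_j^{\rm out}-y_{j+1}^{\rm in}\|_1\le0.144$. Hence $\|S(u_j)-u_{j+1}\|_1\le0.72$, so $u_{j+1}=S(u_j)$ and the roots agree. A largest block stays heavy, with the same label, at nearby points of $\mathcal L$. So the root is locally constant.

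(b) For $r\in R$, let $C_j(r)$ be the inner product of $\nabla f(x)$ with the point of $\mathcal P$ that has $\lambda_j=1$ and $y_j=r$. Then
$$C_j(r)=\lambda_j\chi(y_j,r)+\lambda_{j-1}\chi(y_{j-1}^{\rm out},r^{\rm in})+\lambda_{j+1}\chi(r^{\rm out},y_{j+1}^{\rm in})+\varepsilon\big(1-\mathrm{val}(r)\big).$$
Put $\mu=\nabla f(x)^Tx$, so that $0\le\mu\le2f(x)\le0.002$. The KKT condition says that $C_j(r)\ge\mu$ for all $j$ and $r$. Equality holds if $\lambda_j>0$ and $r$ has positive weight in a convex representation of $y_j$.

Every heavy block is binary. Otherwise take $r$ from Lemma 7(b) with $\xi=\xi(u_j)$. Then
$$\mu=C_j(r)\ge\tfrac1{12}\|y_j-r\|_1\ge\tfrac1{12}(0.5-0.288)>0.002,$$
a contradiction.

By symmetry, let block $0$ be largest. Then $\lambda_0\ge\frac13$ and $y_0=\xi(u)$. Put $v=S(u)>u$, and suppose that $v$ is live. Let
$$d_1=\|y_1^{\rm in}-v\|_1,\qquad d_2=\|y_2^{\rm out}-u\|_1,$$
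with $d_j=0$ if $\lambda_j=0$. Then

$$\mu=C_0(y_0)=\lambda_1d_1+\lambda_2d_2+\varepsilon(1-2^{-B}v). \tag{14}$$

For $j=1,2$ with $\lambda_j>0$ we have $\mu=C_j(y_j)\ge d_j/3$. If block $j$ is heavy, $d_j$ is an integer and hence zero. In all cases $\lambda_jd_j\le d_j/12\le\mu/4$. Thus (14) gives $\mu\le2\varepsilon$.

If $\lambda_1>0$ and $y_1\ne\xi(v)$, Lemma 7(b) and (c) give an $r$ with
$$\mu=C_1(r)\ge\tfrac13\|r^{\rm in}-v\|_1\ge3^{-N}/6>2\varepsilon.$$
So either $\lambda_1=0$ or $y_1=\xi(v)$. In both cases $d_1=0$.

If $\lambda_2>0$, then
$$\tfrac13d_2+\varepsilon(1-2^{-B}u-d_2)\le C_2(y_2)=\mu\le\tfrac1{12}d_2+\varepsilon(1-2^{-B}v).$$
This contradicts $v>u$, so $\lambda_2=0$.

It now follows that
$$C_1(\xi(v))=\varepsilon\big(1-2^{-B}S(v)\big)<\varepsilon(1-2^{-B}v)=\mu,$$
which contradicts the KKT condition. Hence $v$ is not live. ∎

**Theorem 5.** *Consider rational quadratic programs on the unit box, with a given rational interior point $x_0$.*

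*(a) Finding a KKT point whose objective value is at most that of $x_0$ is PLS-complete.*

*(b) Finding such a point in the same connected component of the level set as $x_0$ is PSPACE-hard.*

*Proof.* *Membership in PLS.* The search space consists of the faces on which the objective is convex and has minimum at most its value at $x_0$. A minimizer on such a face is computable in polynomial time [12]. The minimum values are rationals of polynomial size and serve as costs.

From any feasible point of the level set we can reach such a face without increasing the objective. While the objective is not convex on the smallest face containing the point, move to the boundary of that face along a direction of negative curvature with nonpositive slope. The direction can be chosen to depend, up to sign, only on the face, so bit sizes stay polynomial. Applying this procedure to $x_0$ gives the initial face.

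If the computed minimizer on a face is not a KKT point, an exact line search along a feasible descent direction improves it. The procedure then gives a face of smaller cost. So each local optimum provides a solution.

*Hardness.* After adding scaled slack variables, write $\mathcal P=\{x\in[0,1]^d:Ex=e\}$. On the box consider
$$F(x)=f(x)+\Lambda\|Ex-e\|^2,$$
with $f$ as in (13). Let $\bar x\in\mathcal P$ have $\lambda_0=1$ and $y_0=\xi(0)$, so that $F(\bar x)\le\varepsilon$. Once $\Lambda$ is fixed, choose an interior $x_0$ so close to $\bar x$ that $F\le2\varepsilon$ on $[\bar x,x_0]$.

On $\{F\le2\varepsilon\}$ we have $\|Ex-e\|^2\le C/\Lambda$, where $C$ is polynomially bounded. Choose $\zeta>0$ of polynomial bit size so that $f$ changes by at most $\varepsilon$ over distance $\zeta$ in the box.

Let $x$ be a KKT point of $F$ with $F(x)\le F(x_0)$. Let $\mathcal Q$ be the polyhedron of pairs $(x',z)$ such that:

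- $x'$ lies in the smallest face of the box containing $x$;
- $(\nabla f(x')-E^Tz)_i$ is nonnegative, nonpositive or zero, according as $x_i=0$, $x_i=1$ or $0<x_i<1$.

It contains $(x,-2\Lambda(Ex-e))$, and its description does not involve $\Lambda$.

Standard size estimates [15] give a polynomially bounded $L$, independent of $x$ and $\Lambda$, with two properties. First, $\min_{\mathcal Q}\|Ex'-e\|_\infty$ is zero or at least $2^{-L}$. Second, Hoffman's bound [8] holds with constant $2^L$ for $\mathcal P$, and for $\mathcal Q\cap\{Ex'=e\}$ when that set is nonempty. That is, the distance to either set is at most $2^L$ times the violation of its constraints.

Take $\log\Lambda$ to be a sufficiently large polynomial. Then $\{F\le2\varepsilon\}$ lies within $\zeta$ of $\mathcal P$. Also, linear programming finds $(x',z)\in\mathcal Q$ with $Ex'=e$ and $\|x'-x\|\le\zeta$. The point $x'$ is a KKT point of $f$ on $\mathcal P$, and $f(x')\le3\varepsilon\le10^{-3}$. Lemma 8(b) yields a solution of ITER, which proves (a).

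The Euclidean projection onto $\mathcal P$ maps $\{F\le2\varepsilon\}$ continuously into $\mathcal L$. The segment from the projection of $x$ to $x'$ stays within $\zeta$ of $x$, so it also lies in $\mathcal L$. If $x$ is in the component of $x_0$, then $x'$ is therefore in the same component of $\mathcal L$ as $\bar x$. By Lemma 8(a), the solution obtained is the root of $0$. This proves (b). ∎

Finding an arbitrary KKT point on a box is in PPAD [6]. Unless PLS $\subseteq$ PPAD, the guarantee sought in [3] therefore has no polynomial reduction to that problem, or to any other problem in PPAD. Part (b) applies to the limit of every method that satisfies (C.2) and converges to a KKT point.

## 6. Conclusion

No choice of scaling, direction or stepsize gives a polynomial iteration bound for descent steps on nonconvex quadratic programs. This remains true for nondegenerate concave problems with a unique KKT point, started at the analytic center or at a typical feasible point. It extends to curved and nonmonotone methods that stay in the initial level set and use arcs with polynomially many monotone pieces.

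For a fixed number $k$ of negative eigenvalues, a central start does help. The shortest sequence of descent steps then has worst-case length $\Theta(m^k)$ in the concave case and $m^{2k+O(1)}$ in general, whereas a noncentral start can require exponentially many steps already for $k=1$. The guarantee that motivates monotone methods, a KKT point no worse than the initial point, is PLS-complete.

The exact exponent for indefinite objectives remains open; it lies between $2k-2$ and $2k+6$. It is also open whether the short sequences of Theorem 4 can be found efficiently.
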